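# Mesoscopic fluctuations of eigenvalues of random Toeplitz matrices at the centre of the spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the variance of linear eigenvalue statistics of an $n\times n$ Gaussian Toeplitz matrix, divided by $\sqrt n$, in windows of width $n^{-\alpha}$ around the origin. Averaged over $\alpha$ in any fixed interval $[a,b]\subset(0,1)$, the ratio of this variance to its value for independent points tends to $1/2$ for Hermitian matrices and to $1$ for real symmetric matrices. This holds for smooth compactly supported test functions and for eigenvalue counts. For a mesoscopic truncation of $|x|^{-1/2}$ we obtain a central limit theorem with explicit variance and no averaging. For real symmetric matrices, smooth test functions and $b<1/16$, the value $1$ is the same for all standardized i.i.d. inputs with finite sixth moment.

## 1. Introduction and main results

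Let $A_n$ be an $n\times n$ Hermitian random matrix with eigenvalues $\lambda_1,\dots,\lambda_n$. A linear statistic
$$\operatorname{Tr}f(A_n/\eta)=\sum_{k=1}^n f(\lambda_k/\eta)$$
is called mesoscopic if its window shrinks to a point but still contains many eigenvalues. For Wigner matrices and smooth $f$, such statistics have fluctuations of order one [9]. For Toeplitz matrices, the study of fluctuations began on the global scale with the following result.

**Result 1** (Theorem 4.5 in [6]). *Let $T_n$ be a symmetric Toeplitz matrix with i.i.d. standard normal input, and let $p_n=o(\log n/\log\log n)$ be positive integers. After centring and division by its standard deviation, $\operatorname{Tr}T_n^{p_n}$ tends to $N(0,1)$ in total variation.*

Adhikari and Saha [1] proved the analogue for circulant and symmetric circulant matrices and, with even powers, for reverse circulant and Hankel matrices. They also found the limiting variances for the three circulant families, whose eigenvalues are explicit. For Toeplitz matrices, Liu, Sun and Wang [10] treated general inputs and polynomial test functions. Their variance is a sum of integrals over pairings, from which the behaviour on small scales cannot be read off.

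On small scales, Hammond and Miller [8] observed Poisson-like spacings for symmetric Toeplitz matrices. Bogomolny [2] and Bogomolny and Giraud [4] found, by numerics and heuristics, that Hermitian Toeplitz matrices have statistics between the Poisson and Wigner–Dyson types. Their approximation gives the value $1/2$ for the level compressibility, which is the ratio of the variance of a large eigenvalue count to its mean. We know of no published proof of such a value. In this article we determine the constant at the centre of the spectrum, as a mean over mesoscopic scales. We first describe the matrices.

**Symmetric Toeplitz matrix:** This is $T_n=(x_{|k-l|})_{k,l=1}^n$. The input is called Gaussian if $x_0,x_1,\dots$ are i.i.d. $N(0,1)$.

**Hermitian Toeplitz matrix:** This is $\widetilde T_n=(x_{k-l})_{k,l=1}^n$ with $x_{-k}=\bar x_k$. Its input is always Gaussian: $x_0$ is $N(0,1)$, $x_1,x_2,\dots$ are standard complex normal, and all are independent.

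The limiting spectral distribution of $T_n/\sqrt n$ exists [5, 8] and has a bounded density $\rho$ [11]. We shall see that $\rho$ is continuous, that it is also the limit for $\widetilde T_n/\sqrt n$, and that $\rho_0=\rho(0)>0$. For $A_n=T_n/\sqrt n$ or $\widetilde T_n/\sqrt n$ and real $f\ne0$, put
$$\chi_n(f,\eta)=\frac{\operatorname{Var}[\operatorname{Tr}f(A_n/\eta)]}{n\eta\,\rho_0\int f^2}.$$
The corresponding ratio tends to $1$ for independent points. It tends to $2$ for Gaussian symmetric circulant matrices, whose eigenvalues come in equal pairs.

**Theorem 2.** *Let the input be Gaussian and $0<a<b<1$. Let $f$ belong to $C_c^\infty(\mathbb R)$ or be the indicator of a bounded interval. Then*
$$\lim_{n\to\infty}\frac1{b-a}\int_a^b\chi_n(f,n^{-\alpha})\,d\alpha=\chi,\qquad \chi=\begin{cases}1/2&\text{for }\widetilde T_n,\\ 1&\text{for }T_n.\end{cases}$$

We do not prove convergence for a single $\alpha$. The next theorem needs no averaging. Its test function is close to $\pi/\sqrt{2|x|}$ for $n^{-b}\ll|x|\ll n^{-a}$.

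**Theorem 3.** *Let the input be Gaussian, $0<a<b<1$, and $f_n(x)=\int_{n^{-b}}^{n^{-a}}\sqrt\eta\,(x^2+\eta^2)^{-1}d\eta$. Then, with $\chi$ as above,*
$$\frac{\operatorname{Tr}f_n(A_n)-\mathbf E\operatorname{Tr}f_n(A_n)}{\sqrt{n\log n}}\ \xrightarrow{d}\ N\big(0,\ \pi^2(b-a)\chi\rho_0\big).$$

The extension to general inputs is raised in [1]. On the larger mesoscopic scales our constant does not depend on the input.

**Theorem 4.** *Let the input of $T_n$ be i.i.d. with mean $0$, variance $1$ and finite sixth moment. Then the conclusion of Theorem 2 holds for $T_n$ when $f\in C_c^\infty(\mathbb R)$ and $0<a<b<1/16$.*

The proof writes a Toeplitz matrix as a circulant plus a skew-circulant matrix, with $2n$ independent eigenvalues between them. The cofactor that gives an entry of the inverse in the Fourier basis is a determinant of the same kind, with two variables removed and some signs reversed. At the origin the signs do not affect the law, and this yields an exact exponent (Lemma 13). We then express the variance through this exponent. That step is guided by the relation between compressibility and eigenvector entropy conjectured in [3]. The use of spectral averaging in the Fourier basis for Toeplitz matrices is due to Sen and Virág [11].

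In Section 2 we deduce Theorems 2 and 3 from three lemmas. The main one is proved in Section 3. Theorem 4 is proved in Section 4, and the auxiliary estimates are proved in the Appendix.

## 2. Proofs of Theorem 2 and Theorem 3

Constants may depend on fixed parameters such as $a,b,f$. Covariances of complex variables are bilinear, $\|\cdot\|_p$ is the $L^p$ norm, and $\operatorname{sd}Y=\|Y-\mathbf EY\|_2$. We write $X(z)=\operatorname{Tr}(A_n-z)^{-1}$, $y=|\operatorname{Im}z|$ and $y'=|\operatorname{Im}z'|$. The input is Gaussian except in Section 4.

**Lemma 5.** *For both matrices, $\operatorname{sd}X(z)\le Cn^2/\sqrt y$. If $n^{-10}\le y\le1$, then $\operatorname{sd}X(z)\le C(\sqrt{n/y}+1/y)\log^4n$.*

**Lemma 6.** *Let $0<a<b<c<1$ and $h_n(x)=\int(x-z)^{-1}\nu_n(dz)$. Suppose that $\nu_n$ is supported in $n^{-b}\le y\le n^{-a}$ and $\int\sqrt{n/y}\,d|\nu_n|\le\log n$. Put*
$$v_{n,m}=\frac nm\big(\operatorname{sd}\operatorname{Tr}h_n(\widetilde T_m/\sqrt m)\big)^2,$$
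*and suppose that $v_{n,n}$ is bounded. Then*
$$v_{n,\lfloor n^c\rfloor}=v_{n,n}+o(1),\qquad\big(\operatorname{sd}\operatorname{Tr}h_n(T_n/\sqrt n)\big)^2=2v_{n,n}+o(1).$$
*If $h_n$ is real and $v_{n,n}\to v$, the centred statistics of $\widetilde T_n/\sqrt n$ and $T_n/\sqrt n$ converge to $N(0,v)$ and $N(0,2v)$.*

**Lemma 7.** *Let $A_n=\widetilde T_n/\sqrt n$ and $0<a<b<1$.*

*(i) If $z\notin\mathbb R$ and $n^{-10}\le y'\le n^{-a}$, then $|\operatorname{Cov}(X(z),X(z'))|\le Cn/y'$.*

*(ii) For fixed nonreal $\zeta,\zeta'$,*
$$\frac1{(b-a)\,n\log n}\int_{n^{-b}}^{n^{-a}}\operatorname{Cov}(X(\eta\zeta),X(\eta\zeta'))\,d\eta\ \to\ \frac{\rho_0}2\int_{\mathbb R}\frac{dx}{(x-\zeta)(x-\zeta')}.$$

We take these lemmas for granted and prove the theorems.

*Proof of Theorem 2.* Write $f(x)=\int(x-\zeta)^{-1}\nu(d\zeta)$, using the Helffer–Sjöstrand formula or, for an indicator, Cauchy's formula on a rectangle. The measure $\nu$ has compact support and is symmetric under conjugation. The image of $|\nu|$ under $\zeta\mapsto\operatorname{Im}\zeta$ has bounded density near $0$. Almost surely,
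$$\operatorname{Tr}f(A_n/\eta)=\eta\int X(\eta\zeta)\,\nu(d\zeta).$$

Fix $0<\delta<1-b$. By Lemma 5, the part $|\operatorname{Im}\zeta|<n^{-\delta}$ has standard deviation at most
$$C\sqrt{n\eta}\,n^{-\delta/2}\log^4n+C\log^5n=o(\sqrt{n\eta}),$$
uniformly for $n^{-b}\le\eta\le n^{-a}$. We discard this part.

For $\widetilde T_n$, Lemma 7(i) bounds $(\eta/n)\operatorname{Cov}(X(\eta\zeta),X(\eta\zeta'))$ by $C|\operatorname{Im}\zeta\operatorname{Im}\zeta'|^{-1/2}$, which is integrable for $|\nu|\otimes|\nu|$. Hence $\chi_n$ is uniformly bounded. Lemma 7(ii) and dominated convergence give the limit $1/2$.

For $T_n$, apply Lemma 6 to the truncated function divided by $\sqrt{n\eta}$, along an arbitrary sequence of $\eta$ in the range. It shows that $\chi_n$ is twice its Hermitian value, up to a uniform error $o(1)$. ∎

*Proof of Theorem 3.* We have $\operatorname{Tr}f_n(A_n)=\int_{n^{-b}}^{n^{-a}}\eta^{-1/2}\operatorname{Im}X(i\eta)\,d\eta$. Its variance is
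$$2\int_1^{n^{b-a}}u^{-1/2}\int_{n^{-b}}^{n^{-a}/u}\operatorname{Cov}\big(\operatorname{Im}X(i\eta),\operatorname{Im}X(iu\eta)\big)\,d\eta\,du.$$
For $\widetilde T_n$, by Lemma 7, the inner integral divided by $n\log n$ is $O(1/u)$ and tends to $(b-a)\pi\rho_0/(2(1+u))$. So the variance divided by $n\log n$ tends to $\pi^2(b-a)\rho_0/2$. Now apply Lemma 6 with $h_n=f_n/\sqrt{n\log n}$. ∎

## 3. Proof of Lemma 7

### 3.1. Notation and auxiliary estimates

Call $0,1,\dots,2n-1$ *nodes*, and regard them as points of the circle $\mathbb R/2n\mathbb Z$. Let $|j|$ be the distance of $j$ from $0$, and let $U$ and $V$ be the sets of even and odd nodes. Take independent $d_j\sim N(0,1/2)$ and
$$e_j=n^{-1/2}\big(e^{i\pi j(k-(n+1)/2)/n}\big)_{k=1}^n.$$
The $(k,l)$ entry of $\sum_jd_je_je_j^*$ is $n^{-1}\sum_jd_je^{i\pi j(k-l)/n}$. Comparing covariances, we see that this matrix has the law of $\widetilde T_n/\sqrt n$.

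Both $(e_j)_{j\in U}$ and $(e_m)_{m\in V}$ are orthonormal bases, and all inner products are real. After changing the signs of some $e_j$, the matrix in the first basis is
$$H=D_U+OD_VO^{T},\qquad O_{jm}=\frac1{n\,s_{jm}},\qquad s_{jm}=\sin\frac{\pi(j-m)}{2n}.\tag{1}$$
Here $D_U,D_V$ are diagonal with entries $d_j$. We call (1) the *circle model*. Up to signs, its law is invariant under $j\mapsto j+2$.

For an interval $B$ of nodes, the *interval model* $H_B$ is defined by the first formula in (1), with $O_{jm}=2/(\pi(j-m))$ for $j,m\in B$. For any model we write
$$G=(H-z)^{-1},\qquad X=\operatorname{Tr}G,\qquad L=\operatorname{Tr}\log(H-z).$$
In the circle model, $G_{jl}=\langle e_j,Ge_l\rangle$ is defined for all nodes. The symbol $\mathbf E_B$ denotes integration over $(d_j)_{j\in B}$, and $\partial_j=\partial/\partial d_j$. The $\ell^{4/3}$ norm of a vector is denoted by $|u|_*$.

The next four lemmas are proved in the Appendix.

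**Lemma 8.** *Let $H=D_U+H_0$, where $H_0$ is deterministic and real symmetric. For deterministic real $u,v$ and all nonreal $z$,*
$$|\mathbf E\,u^TGv|\le C|u|_*|v|_*,\qquad \mathbf P(|u^TGv|>t)\le C|u|_*|v|_*/t.$$
*If the columns of a deterministic matrix $O$ have $\ell^{4/3}$ norm at most $K$, then $\big\||OD_Vv|_*\big\|_2\le K|v|_*$.*

To *cut out* an arc $B$ of $r\le n$ nodes means to delete the entries of $O$ between $B$ and its complement, and to use the interval kernel on $B$. This turns $H$ into $H_B\oplus H'$, where $H'$ does not involve $(d_j)_{j\in B}$.

**Lemma 9.** *Suppose that $O$ is a restriction of the circle kernel or of the interval kernel. Cutting out $r$ nodes changes $L(z)$ by at most $C\log^3(2r)$ in $L^4$, uniformly in $z$. For every choice of the $d_j$, it changes $G(z)$ in trace norm by at most*
$$Cy^{-1}\log(2r)\,\log\big(2r(1+\max_j|d_j|/y)\big).$$

**Lemma 10.** *Consider a circle or interval model with $r\le2n$ nodes, and let $n^{-10}\le y\le1$.*

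*(a) For even $\ell\le r$, partition the nodes into intervals $B$ of $\ell$ nodes starting at an even node, and at most four shorter intervals. The partition can be chosen so that $R=X-\sum_BX_B$ satisfies $\|R-\mathbf ER\|_4\le C\sqrt{r/\ell}\,y^{-1}\log^4n$.*

*(b) $\|X-\mathbf EX\|_4\le C(\sqrt{r/y}+1/y)\log^4n$.*

*(c) The projections $\Pi_1X,\Pi_2X$ on the first two Wiener chaoses have $L^2$ norm at most $C\sqrt r\log^4n$.*

In the circle model, write $H=\begin{pmatrix}d_0+h_0&h^T\\ h&H^\circ\end{pmatrix}$ and
$$\Sigma(z)=z-h_0+h^T(H^\circ-z)^{-1}h.$$
The function $\Sigma$ maps each half-plane into itself and does not depend on $d_0$. Moreover,
$$G_{00}=\frac1{d_0-\Sigma},\qquad L=L^\circ+\log(d_0-\Sigma),\qquad|\Sigma'(z)|\le\frac{|\operatorname{Im}\Sigma(z)|}{y}.$$
Lemma 8, applied conditionally on $D_V$, gives
$$\mathbf P(|\Sigma(z)-z|>M)\le C/M.\tag{2}$$

Put $g(\sigma)=\mathbf E(d_0-\sigma)^{-1}$. This function is bounded and Lipschitz on each half-plane, and $|g(\sigma)|\le C/(1+|\sigma|)$.

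**Lemma 11.** *Let $B_r=\{j:|j|\le r\}$. For $F\in L^2$ and all nonreal $z$,*
$$|\operatorname{Cov}(g(\Sigma(z)),F)|\le C\sum_{r=2^k\le2n}r^{-1/2}\log^3(2r)\,\|F-\mathbf E_{B_r}F\|_2.$$
*Also $\pi^{-1}\mathbf E\operatorname{Im}g(\Sigma(i/n))\to\rho_0>0$.*

### 3.2. The covariance

The constant in Lemma 7 comes from the following lemma.

**Lemma 12.** *For $0<a<b<1$, uniformly in $n^{-b}\le\eta\le n^{-a}$,*
$$\mathbf E\log\operatorname{Im}\Sigma(i\eta)=\tfrac12\log\eta+o(\log n).$$

*Proof of Lemma 7.* Let $\operatorname{Cov}_0$ denote covariance in $d_0$ alone. If $F$ is a function of the spectrum, translation invariance gives
$$n^{-1}\operatorname{Cov}(X(z),F)=\mathbf E\operatorname{Cov}_0(G_{00}(z),F)+\operatorname{Cov}(g(\Sigma(z)),F).\tag{3}$$

**Step 1 (the last term in (3)).** Let $F=y'X(z')$ with $n^{-10}\le y'\le n^{-a}$. Alternatively, let $F$ be the integral of $X$ along a segment of fixed nonzero slope within this range. We claim that
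$$\|F-\mathbf E_{B_r}F\|_2\le Cr^{1/2-a/4}.\tag{4}$$

If $2r+1\le n$, cut out $B_r$. By Lemma 9 and Cauchy's estimate, the left side of (4) is at most $C\log^3(2r)+\operatorname{sd}F_{B_r}$. Lemma 8 gives
$$\mathbf E|X_{B_r}|^2\le Cr\,y^{-1}\,\mathbf E|\operatorname{Im}X_{B_r}|\le Cr^2/y.$$
So $\operatorname{sd}F_{B_r}\le C$ for $r\le n^{a/2}$. For larger $r$, Lemma 10(b) bounds it by $C(\sqrt{rn^{-a}}+1)\log^5n$. If $2r+1>n$, the latter bound applies to $\operatorname{sd}F$ itself. This proves (4). By Lemma 11, the last term in (3) is $O(1)$.

**Step 2 (proof of (i)).** With $\sigma=\Sigma(z)$ and $\tau=\Sigma(z')$,
$$\operatorname{Cov}_0(G_{00}(z),X(z'))=\Sigma'(z')\Big[\frac{g(\sigma)-g(\tau)}{\sigma-\tau}-g(\sigma)g(\tau)\Big].$$
The bracket is $O(1/|\operatorname{Im}\tau|)$, by the boundedness of $g$ and Cauchy's estimate. So the expression is $O(1/y')$. Together with Step 1 this proves (i).

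**Step 3 (reductions for (ii)).** By splitting $[a,b]$ we may assume $b<2a$. Choose $b<c<\min(1,2a)$. By (i), Lemma 6 and polarization, replacing $n$ by $\lfloor n^c\rfloor$ changes $(\eta/n)\operatorname{Cov}(X(\eta\zeta),X(\eta\zeta'))$ by a uniform $o(1)$. It therefore suffices to show that
$$\frac1n\int_{\eta_1}^{\eta_2}\operatorname{Cov}(X(\eta\zeta),X(\eta\zeta'))\,d\eta=\frac{\rho_0}2\log\frac{\eta_2}{\eta_1}\int\frac{dx}{(x-\zeta)(x-\zeta')}+o(\log n)\tag{5}$$
when $n^{-b}\le\eta_1<\eta_2\le n^{-a}$, where now $1/2<a<b<1$.

We have $\partial_zX=-\sum_{j\in U}\partial_jX$. Gaussian integration by parts, Hölder's inequality and Lemma 10(b) give, for $1/n\le y,y'\le1$,
$$|(\partial_z+\partial_{z'})\operatorname{Cov}(X(z),X(z'))|\le Cn^{3/2}(yy')^{-1/2}\log^8n.\tag{6}$$

If $\zeta,\zeta'$ lie in the same half-plane, move both arguments away from the real axis by $\eta\log n$. By (6) the covariance changes by $O(n^{3/2}\log^9n)=o(n/\eta)$. By (i) it is then $O(n/(\eta\log n))$. This proves (5), since the integral over $x$ vanishes.

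Now let $\operatorname{Im}\zeta>0>\operatorname{Im}\zeta'$. Translate both arguments until the first becomes $z_0=i/n$. By (6) this again costs $o(n/\eta)$. Put $z_k=z_0+\eta_k(\zeta'-\zeta)$ for $k=1,2$. Since $X=-\partial_zL$, (5) reduces to
$$n^{-1}\operatorname{Cov}\big(X(z_0),L(z_2)-L(z_1)\big)=\pi i\rho_0\log(\eta_2/\eta_1)+o(\log n).\tag{7}$$

**Step 4 (integration over $d_0$).** For $\operatorname{Im}\sigma>0>\operatorname{Im}\tau$, let
$$J(\tau)=\operatorname{Cov}\big((d_0-\sigma)^{-1},\log(d_0-\tau)\big).$$
Since $|g(\tau)-g(\bar\sigma)|\le C|\tau-\sigma|$,
$$J'(\tau)=g(\sigma)g(\tau)-\frac{g(\sigma)-g(\tau)}{\sigma-\tau}=\frac{2i\operatorname{Im}g(\sigma)}{\tau-\sigma}+O(1).$$
The function $d\mapsto\log(d-\tau+i)$ is 1-Lipschitz. Subtracting its value at $\operatorname{Re}\sigma$ shows that $|J(\tau-i)|\le1+(1+|\sigma|)|g(\sigma)|\le C$. Hence
$$J(\tau)=2i\operatorname{Im}g(\sigma)\,\log\min(1,|\sigma-\tau|)+O(1).$$
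By (3) and Step 1, the left side of (7) equals $2\pi i\,\mathbf E[W(Z_2-Z_1)]+O(1)$, where
$$W=\pi^{-1}\operatorname{Im}g(\Sigma(z_0)),\qquad Z_k=\log\min\big(1,|\Sigma(z_0)-\Sigma(z_k)|\big).$$

**Step 5 (evaluation).** Fix $k$, and put $\eta=\eta_k$, $I=\operatorname{Im}\Sigma(i\eta)$ and $Z=\log I$. By the Schwarz–Pick lemma, $|\operatorname{Im}\Sigma(z_k)|\ge I/C$ and $|\Sigma(z_k)-\Sigma(i\eta)|\le CI$.

We claim that $|\Sigma(z_0)-\Sigma(i\eta)|/I$ is tight. Subtracting $s$ from all $d_j$, $j\in U$, turns this ratio into
$$\frac{|\Sigma(s+z_0)-\Sigma(s+i\eta)|}{\operatorname{Im}\Sigma(s+i\eta)}.$$
By Kolmogorov's weak type inequality and the Schwarz–Pick lemma, it exceeds $M$ on a set of measure at most $C\eta/M$ in each interval of length $\eta$. The mean of $(d_j)_{j\in U}$ is normal with standard deviation $(2n)^{-1/2}\ge\eta$, and is independent of the deviations from it. So the ratio exceeds $M$ with probability at most $C/M$.

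By this and (2), $Z_k-Z$ is tight. It is also $O(\log n)$ in $L^2$, because $I\ge\eta$. Hence $\mathbf E|Z_k-Z|=o(\log n)$.

As a function of one $d_l$, $I$ is a ratio of polynomials of degree at most two. The variance of $\log|d_l-\beta|$ is bounded uniformly in $\beta\in\mathbb C$. The Efron–Stein inequality therefore gives
$$\|Z-\mathbf E_{B_r}Z\|_2\le C\min(\sqrt r,\log n).$$
By Lemma 11, $\operatorname{Cov}(W,Z)=O((\log\log n)^4)$ and $\mathbf EW\to\rho_0$. With Lemma 12 we obtain $\mathbf E[WZ_k]=\frac12\rho_0\log\eta_k+o(\log n)$, which proves (7). ∎

### 3.3. Proof of Lemma 12

The next lemma is where we use that the window is at the origin.

**Lemma 13.** *Let $G=H^{-1}$ in the circle model. Uniformly for $1\le k\le n/2$,*
$$\mathbf E\log|G_{0,2k}|=-\tfrac12\log k+O(1).$$

*Proof of Lemma 12.* In the first two steps $G=H^{-1}$, and $N_j$ is the Euclidean norm of $Ge_j$. We show that
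$$\mathbf E\log N_0^2=\tfrac12\log n+o(\log n).\tag{8}$$

**Step 1 (upper bound).** We use a classical property of Toeplitz inverses. By the Schur complement formula, $\widetilde T_n^{-1}\oplus0$ and $0\oplus\widetilde T_n^{-1}$ each differ from $\widetilde T_{n+1}^{-1}$ by a matrix of rank one. Evaluate their difference on the vectors $(e^{i\pi jk/n})_{k=1}^{n+1}$. It follows that the antisymmetric matrix $(s_{jl}G_{jl})$ has rank at most two, so its $4\times4$ Pfaffians vanish.

Let $p=2\lfloor n/3\rfloor$, $q=2n-p$, and
$$Q=\frac{N_0^2\,|G_{pq}|}{n\,|G_{0p}G_{0q}|},\qquad\mu_l=\frac{G_{0l}^2}{N_0^2}.$$
Then $\sum_{l\in V}\mu_l=1$. The Pfaffian relation for $0,l,p,q$, together with $\partial_lG_{0p}=-G_{0l}G_{lp}$, gives
$$\mu_lQ\le\frac C{|l|}\Big(\big|\partial_l\log|G_{0p}|\big|+\big|\partial_l\log|G_{0q}|\big|\Big).$$
Each entry of $G$ is a ratio of affine functions of $d_l$. So the bracket is bounded by at most four terms $|d_l-\beta|^{-1}$, with $\beta$ independent of $d_l$. For $M\ge2$,
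$$\mathbf P(Q>M)\le\sum_{l\in V}\mathbf E\min(1,\mu_lQ/M)\le C\sum_{l\in V}\frac{\log(M|l|)}{M|l|}\le\frac{C\log n\,\log(Mn)}M.$$
Thus $\mathbf E\log Q\le C\log\log n$. Lemma 13, applied to the three entries in $Q$, gives the upper bound in (8).

**Step 2 (lower bound).** Let $l\in U\setminus\{0\}$ and $M\ge1$. Let $\Omega_M$ be the event that $|d_0|$, $|d_l|$, $|G_{00}|^{-1}$, $|G_{ll}|^{-1}$ and $|G_{0l}|$ are all at most $M$. Lemma 8 and (2), with $z\to0$, give $\mathbf P(\Omega_M^c)\le C/M$.

Adding $t$ to $d_l$ changes $\mu_l$ into
$$\frac{G_{0l}^2}{\big|(1+tG_{ll})Ge_0-tG_{0l}Ge_l\big|^2}.$$
Suppose that $\Omega_M$ holds and $N_l\le N_0$. Put $t_0=-1/G_{ll}$ and $\delta=|t_0G_{0l}|N_l/(M^2N_0)\le1$. For $|t-t_0|\le\delta|t_0|$, the displayed quantity is at least $1/(9t_0^2N_l^2)$, and $|d_l+t|\le3M$. Hence, with $c_M>0$,
$$\mathbf E_{\{l\}}\mu_l\ge c_M\,\frac{|G_{0l}|}{N_0N_l}.$$
If $N_0\le N_l$, the same holds with $0$ and $l$ exchanged.

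By translation invariance, $\sum_{l\in U}\mathbf E[G_{0l}^2/N_0^2+G_{0l}^2/N_l^2]=2$. So for some even $l\in[n/2,n]$ the summand is at most $C/n$. For this $l$, the variable $n|G_{0l}|/(N_0N_l)$ is tight. It is also at most $n\|H\|\le2n\max|d_j|$. Hence the expectation of its logarithm is at most $o(\log n)$. Lemma 13 gives the lower bound in (8).

**Step 3 (passage to $z=i\eta$).** Let $m=2\lceil\eta^{-1}\log^3n\rceil$. Let $\Sigma^{(m)}$ be the function $\Sigma$ in the circle model of size $m$. In that model $\Sigma'(0)=N_0^2/G_{00}^2$, and $\mathbf E|\log|G_{00}||\le C$ by (2). So (8) gives
$$\mathbf E\log\Sigma^{(m)\prime}(0)=\tfrac12\log m+o(\log m).$$

By Lemma 8, $H^\circ$ has an eigenvalue in $[-t,t]$ with probability at most $Cmt$. Therefore $\log\Sigma^{(m)\prime}(0)$ is $O(\log m)$ in $L^2$. For $t=1/(m\log m)$, it also follows that $\operatorname{Im}\Sigma^{(m)}(it)/(t\,\Sigma^{(m)\prime}(0))$ lies in $[1/2,1]$ with probability tending to one. By Harnack's inequality, $\log\operatorname{Im}\Sigma^{(m)}(it)$ is 1-Lipschitz in $\log t$. Thus
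$$\mathbf E\log\operatorname{Im}\Sigma^{(m)}(i\eta)=\tfrac12\log\eta+o(\log n).\tag{9}$$

Now cut out $B=\{0,\dots,m-1\}$ from the circle models of sizes $n$ and $m$, using the same variables on $B$. By Lemma 9, $G(i\eta)$ changes in expected trace norm by $O(\eta^{-1}\log^2n)=o(m)$. So there is $j\in B\cap U$ with $\mathbf E|G_{jj}-(G_B)_{jj}|\to0$ in both models.

For $\sigma,\tau$ in the upper half-plane with $|\sigma|\le M$, integration over $|d_j-\operatorname{Re}\sigma|\le\operatorname{Im}\sigma$ gives
$$\mathbf E\Big|\frac1{d_j-\sigma}-\frac1{d_j-\tau}\Big|\ge c_M\,\frac{|\sigma-\tau|}{|\sigma-\tau|+\operatorname{Im}\sigma}.$$
By this and (2), the ratio of the values of $\operatorname{Im}\Sigma(i\eta)$, formed at the node $j$ in the two circle models, tends to one in probability. Their logarithms are $O(\log n)$ in $L^2$. The lemma follows from (9) and translation invariance. ∎

### 3.4. Proof of Lemma 13

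We allow the nodes to move. For $2N$ points $\theta_0<\dots<\theta_{2N-1}$ of $\mathbb R/2n\mathbb Z$, put
$$s_{jl}=\sin\frac{\pi(\theta_j-\theta_l)}{2n},\qquad w_j=\prod_{l\ne j}|s_{jl}|^{-(-1)^{j+l}},\qquad O_{jm}=\frac{\sqrt{w_jw_m}}{s_{jm}}.$$
Let $H(\theta)=D_U+OD_VO^T$, where $U,V$ are the even and odd labels. For $N=n$ and $\theta_j=j$ we have $w_j=1/n$, so this is the circle model.

Write $\Delta(S)=\prod_{j<l,\ j,l\in S}|s_{jl}|$ and $d_S=\prod_{j\in S}d_j$. By the Cauchy–Binet formula, the coefficient of $d_{(U\setminus I)\cup J}$ in $\det H(\theta)$ is $(\det O_{I,J})^2$. Cauchy's determinant formula then gives
$$\det H(\theta)=\sum_{|S|=N}\frac{\Delta(S)\Delta(S^c)}{\Delta(U)\Delta(V)}\,d_S.\tag{10}$$

**Step 1 (removing two nodes).** In the circle model,
$$G_{0,2k}\det H=\sum_{|S|=n-1}\det(e_S,e_0)\det(e_S,e_{2k})\,d_S,$$
where $S$ runs over subsets of the set $\theta'$ of nodes other than $0$ and $2k$. By Vandermonde's formula, the coefficient of $d_S$ is a constant times $\Delta(S)^2\prod_{j\in S}s_{j0}s_{j,2k}$. The factor $s_{j0}s_{j,2k}$ is negative exactly for $0<j<2k$. Replacing $d_j$ by $-d_j$ for these $j$ removes the signs and does not change the law.

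For equally spaced nodes, $\prod_{l\ne j}|s_{jl}|$ does not depend on $j$. Hence $\prod_{j\in S}|s_{j0}s_{j,2k}|$ is a constant times
$$\prod_{j\in S}\ \prod_{l\in\theta'\setminus\{j\}}|s_{jl}|^{-1}=\frac{\Delta(\theta'\setminus S)}{\Delta(S)\Delta(\theta')}.$$
By (10), $G_{0,2k}\det H$ has the law of a constant times $\det H(\theta')$.

To find the constant, let $I=\{2,4,\dots,2k\}$ and $J=\{1,3,\dots,2k-1\}$. The set $S=(U\setminus(I\cup\{0\}))\cup J$ consists of every second point of $\theta'$, so it has coefficient $1$ in $\det H(\theta')$. Both $|\det(e_S,e_0)|$ and, by reflection, $|\det(e_S,e_{2k})|$ equal $c_k=|\det O_{I,J}|$, computed in the circle model. Thus
$$\mathbf E\log|G_{0,2k}|=2\log c_k+\mathbf E\log|\det H(\theta')|-\mathbf E\log|\det H|.\tag{11}$$

**Step 2 (the constant).** Cauchy's formula gives
$$c_k=n^{-k}\prod_{i=1}^k\frac{\sin^{2(k-i)}(\pi i/n)}{\sin^{2(k-i)+1}(\pi(i-\frac12)/n)}.$$
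Consequently
$$\gamma_i:=\log\frac{c_{i+1}c_{i-1}}{c_i^2}=-\log\Big(1-\frac{\sin^2(\pi/2n)}{\sin^2(\pi i/n)}\Big).$$
We have $\gamma_i=\gamma_{n-i}$, and $\gamma_i=1/(4i^2)+O(i^{-4}+n^{-2})$ for $i\le n/2$. Also $c_0=c_n=1$, since $O$ is orthogonal. Solving the difference equation, we get for $k\le n/2$
$$\log c_k=-\frac12\sum_{i=1}^{n-1}\min(i,n-i,k)\,\gamma_i=-\frac14\log k+O(1).$$

**Step 3 (sliding an arc).** It remains to show that the two determinant terms in (11) differ by $O(1)$. Put $\theta_j=j-t$ for $1\le j\le2k$, and leave the other nodes fixed, with $0\le t<1$. Call the resulting matrix $H_t$.

As $t\to1$, the nodes $0$ and $1$ merge and the others fill $\theta'$. By (10), $\det H_t$ converges coefficientwise to $(d_0+d_1)\det H(\theta')$. The map $P\mapsto\mathbf E\log|P(d)|$ is continuous on nonzero polynomials of bounded degree. So it suffices to prove, uniformly in $y>0$, that
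$$\Big|\frac d{dt}\mathbf EL_t(iy)\Big|\le C(1-t)^{-1/2}.\tag{12}$$

There are two arcs of nodes, one moving and one fixed. Let $r_j$ be the distance from $\theta_j$ to the arc not containing it. Differentiation gives
$$\frac{\dot w_j}{w_j}=\pm(-1)^j\frac\pi{2n}\sum_l(-1)^l\cot\frac{\pi(\theta_j-\theta_l)}{2n},$$
where $l$ runs over the other arc and the sign depends only on the arc of $j$. This is an alternating sum of a monotone sequence, so it is $O(1/r_j)$. Hence $nw_j\asymp1$ for $j\ne0,1$.

For $j=0,1$ we have $\dot w_j/w_j=-1/(1-t)+O(1)$, so $nw_j\asymp1-t$. It follows that $|O_{jm}|\le C/|j-m|$ for all $t$. Also $\dot O_{01}=O(1)$, because the singular terms cancel.

If $j,m$ lie in the same arc, the formula for a difference of cotangents gives
$$|\dot O_{jm}|=\frac\pi{4n}\sqrt{w_jw_m}\ \Big|\sum_l\frac{(-1)^l}{s_{jl}s_{ml}}\Big|\le\frac{Cn\sqrt{w_jw_m}}{r_jr_m}.$$
Here we used that $1/(s_{jl}s_{ml})$ has constant sign and convex modulus along the other arc. If $j,m$ lie in different arcs, the same bound follows from $|\dot O_{jm}/O_{jm}|\le C(1/r_j+1/r_m)$, since their distance is at least $\max(r_j,r_m)$. With $\bar r_j=1+r_j$, we get in all cases
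$$|\dot O_{jm}|\le\frac{C(1-t)^{-1/2}}{\bar r_j\,\bar r_m}.$$

Group the entries with $\bar r_m\ge\bar r_j$ by rows and the others by columns. This writes $\dot O=\sum uv^T$ with
$$\sum|u|_*|v|_*\le C(1-t)^{-1/2}\sum_j\bar r_j^{-5/4}\le C(1-t)^{-1/2}.$$
Finally, $\dot L_t=2\sum(OD_Vv)^TGu$. Condition on $D_V$ and apply Lemma 8 to obtain (12). ∎

## 4. Proof of Theorem 4

Let $F(x)=\operatorname{Tr}f(A_n/\eta)$, where $x=(x_0,\dots,x_{n-1})$ is the input and $n^{-b}\le\eta\le n^{-a}$. In this section derivatives are taken in $x$. By Theorem 2, it suffices to show that $\operatorname{sd}F$ differs from its Gaussian value by $o(\sqrt{n\eta})$, uniformly in $\eta$.

The matrices $\partial_kT_n$ have norm at most $2$ and are orthogonal for the trace inner product. Duhamel's formula and Bessel's inequality give, for derivatives of order $|\gamma|\le5$,
$$|\partial^\gamma F|\le Cn^{1-|\gamma|/2}\eta^{-|\gamma|},\qquad|\nabla\partial^\gamma F|\le Cn^{(1-|\gamma|)/2}\eta^{-1-|\gamma|}.\tag{13}$$

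Let $x^t$ be obtained from $x$ by keeping each coordinate with probability $t$ and resampling it otherwise. For a family $u=(u_k)$ of functions with Hoeffding components $(u_k)_S$, define
$$[u]^2=\sum_{k,S}\frac{\|(u_k)_S\|_2^2}{1+|S|}=\int_0^1\sum_k\mathbf E\,u_k(x)u_k(x^t)\,dt,\qquad[u]_\circ^2=\sum_k\sum_{S\ni k}\frac{\|(u_k)_S\|_2^2}{|S|}.$$
Both are seminorms bounded by $(\sum_k\|u_k\|_2^2)^{1/2}$, and $\operatorname{sd}F=[(F-\mathbf E_{x_k}F)_k]_\circ$.

Let $u_k$ be $\partial_kF$ evaluated at $x_k=0$. It does not depend on $x_k$, so $[(x_ku_k)_k]_\circ=[u]$. Taylor expansion in $x_k$ compares $F-\mathbf E_{x_k}F$ with $x_ku_k$, and $\partial_kF$ with $u_k$. By (13) and the moment assumption,
$$\big|\operatorname{sd}F-[\nabla F]\big|\le C\sqrt\Gamma+C\eta^{-3},\qquad\Gamma=\sum_k\mathbf E(\partial_k^2F)^2.$$

Now apply Lindeberg's replacement method, to the pairs $(x_k,x_k^t)$ in the case of $[\nabla F]^2$. By (13), both $[\nabla F]^2$ and $\Gamma$ differ from their Gaussian values by $O(\sqrt n\,\eta^{-7})$. This is $o(n\eta)$ because $b<1/16$. It remains to show that $\Gamma=o(n\eta)$ for Gaussian input.

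The Poincaré inequality and (13) give $\sum_k\operatorname{Var}\partial_k^2F\le C\eta^{-6}$. Raising the variance of $x_0$ to $2$ changes each $\mathbf E\partial_k^2F$ by $O(n^{-1}\eta^{-4})$. After this change, Bessel's inequality, the Helffer–Sjöstrand formula, Lemma 10(c) and (15) below give
$$\sum_k(\mathbf E\partial_k^2F)^2\le2\|\Pi_2F\|_2^2\le Cn\eta^2\log^8n=o(n\eta).$$
This completes the proof. ∎

### 4.1. Concluding remarks

Our argument evaluates an integral over scales, so it does not exclude oscillations of $\chi_n(f,\eta)$ in $\log\eta$. It is also confined to the origin. At another energy the variables $d_j$ have nonzero mean, and the change of signs in Lemma 13 alters their law. It would be interesting to remove both restrictions, and to find the corresponding constant for Hankel matrices.

## 5. Appendix

*Proof of Lemma 8.* By scaling and polarization we may take $u=v$, and we may assume $\operatorname{Im}z>0$. Let $\omega_j=|u_j|^{2/3}$ and $\kappa=\sum_j|u_j|^{4/3}$. Write $(d_j)_{j\in U}=d^\perp+s\omega$, where $s\sim N(0,1/(2\kappa))$ is independent of $d^\perp$.

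As a function of $s$, $u^TGu$ has positive imaginary part in the lower half-plane, and $s\,u^TGu\to\kappa$ as $s\to-i\infty$. So it is the Cauchy transform of a positive measure of mass $\kappa$. Its Gaussian mean is therefore $O(\kappa^{3/2})$. By Kolmogorov's weak type inequality, its modulus exceeds $t$ with probability $O(\kappa^{3/2}/t)$. Since $\kappa^{3/2}=|u|_*^2$, the first two claims follow.

For the last claim, Minkowski's inequality gives
$$\big\||OD_Vv|_*\big\|_2^{4/3}\le\sum_j\Big(\sum_mO_{jm}^2v_m^2\Big)^{2/3}\le\sum_{j,m}|O_{jm}v_m|^{4/3}\le(K|v|_*)^{4/3}.\qquad∎$$

*Proof of Lemma 9.* We use the expansion familiar from the fast multipole method. Split $B$ into $O(\log2r)$ intervals, each of diameter at most its distance from $B^c$. On each of them, expand the kernel in the variable lying in $B$ about the centre $c$. The $k$th Taylor term has rank one, and its entries are $O(2^{-k}/\operatorname{dist}(c,l))$, where $l\in B^c$ is the other variable.

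On $B\times B$, the difference of the two kernels is analytic and $O(1/n)$ for complex $|j-m|\le3n/2$. It is expanded in the same way. Thus the cut is carried out by steps $O\to O+uv^T$. For each $k\ge0$ there are $O(\log2r)$ steps, and they satisfy $|u|_*|v|_*\le Cr2^{-k}$. All intermediate matrices $O$ have operator norm and column $\ell^{4/3}$ norms at most $Cr^2$.

One step adds $u\tilde u^T+\tilde uu^T$ to $H$, where $\tilde u=(O+\frac12uv^T)D_Vv$. It changes $G$ in trace norm by at most
$$C\min\big(y^{-1},\ r^32^{-k}y^{-2}\max|d_j|\big).$$
Summation proves the second assertion.

The step changes $L$ by $\delta L=\log\det(1+M)$, where $M$ is the $2\times2$ matrix formed from $u^TGu$, $u^TG\tilde u$ and $\tilde u^TG\tilde u$. The perturbation has at most one eigenvalue of each sign, so $|\operatorname{Im}\delta L|<\pi$. Given $D_V$, rescale $u$ and $\tilde u$ so that $|u|_*=|\tilde u|_*$. Lemma 8 then gives $\mathbf P(\|M\|>t)\le\epsilon_k/t$, with $\epsilon_k=Cr^32^{-k}$. The same bound holds for the reverse step, which controls the lower tail of $\operatorname{Re}\delta L$. Hence
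$$\mathbf E|\delta L|^4\le C\min\big(\epsilon_k,\log^4(2+\epsilon_k)\big).$$
Summing the $L^4$ norms over all steps gives $C\log^3(2r)$. ∎

We use the following result without proof.

**Result 14** ([7]). *Let $H$ be an $r\times r$ deterministic symmetric matrix plus a diagonal matrix whose entries are independent with densities bounded by $1$. The number $\mathcal N$ of eigenvalues of $H$ in an interval $I$ satisfies $\mathbf E[\mathcal N(\mathcal N-1)\cdots(\mathcal N-k+1)]\le C_k(r|I|)^k$.*

*Proof of Lemma 10.* In the circle case, first cut the circle into two equal intervals. Partition each interval as in (a), and halve the list of blocks repeatedly by cuts.

At the stage where the pieces have about $\ell'$ nodes there are $O(r/\ell')$ cuts. Their errors are independent, because they involve disjoint sets of variables. By Lemma 9 and Cauchy's estimate, each error in $X$ has $L^4$ norm at most $Cy^{-1}\log^3n$. So their centred sum has $L^4$ norm at most $C\sqrt{r/\ell'}\,y^{-1}\log^3n$. Summing over the stages proves (a).

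For a model with at most $C/y$ nodes, Result 14 on dyadic intervals around $\operatorname{Re}z$ gives $\|X\|_4\le Cy^{-1}\log n$. For larger models, combine this with (a) for $\ell\asymp1/y$. This proves (b).

For (c), cut down to blocks of at most two nodes. A cut error $\Xi$ in $L$ involves $O(\ell')$ variables. The corresponding error in $X$ is $\sum_{j\in U}\partial_j\Xi$, a derivative along a vector of length $O(\sqrt{\ell'})$. Its first two chaos projections therefore have norm at most $C\sqrt{\ell'}\operatorname{sd}\Xi$. By independence, each stage contributes at most $C\sqrt r\log^3n$. The final blocks have $\operatorname{sd}L\le C$ and contribute $C\sqrt r$. ∎

**The symmetric matrix.** Replace $d_j$ in (1) by $(d_j+d_{-j})/\sqrt2$. The matrix becomes $\sqrt2\operatorname{Re}\widetilde T_n/\sqrt n$. This is $T_n/\sqrt n$ with Gaussian input, except that $x_0$ has variance $2$. The new variables $d_1,\dots,d_{n-1}$ are independent $N(0,1/2)$, they satisfy $d_{-j}=d_j$, and
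$$x_0=n^{-1/2}\sum_jd_j.\tag{14}$$
Cut out $[1,n-1]$ and its mirror image, which give equal spectra. The trace norm bound of Lemma 9 gives, for $n^{-10}\le y\le1$,
$$\|X-2X_{[1,n-1]}\|_4\le Cy^{-1}\log^2n.\tag{15}$$
The law with $\operatorname{Var}x_0=1$ has the bounded density $\sqrt2e^{-x_0^2/4}$ with respect to this one.

*Proof of Lemma 11.* Cut out an arc $B$ of $r$ nodes, $2\le r\le n$, and let $\Xi$ be the error in $L$. For $j\in B\cap U$,
$$\mathbf E_BG_{jj}-\mathbf E(G_B)_{jj}=\mathbf E_B\,\partial_j\Xi=2\,\mathbf E_B[d_j\Xi].$$
Bessel's inequality and Lemma 9 give
$$\sum_{j\in B\cap U}\|\mathbf E_BG_{jj}-\mathbf E(G_B)_{jj}\|_2^2\le C\log^6(2r).\tag{16}$$

Translate the $j$ with the smallest term to $0$, so that $B\subset B_r$. It follows that $Y_r=\mathbf E_{B_r}G_{00}$ satisfies $\operatorname{sd}Y_r\le Cr^{-1/2}\log^3(2r)$. Moreover $Y_{1/2}=g(\Sigma)$ is bounded, and $Y_r$ is constant for $r\ge n$. The first assertion now follows from
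$$\operatorname{Cov}(g(\Sigma),F)=\sum_{r=2^k\le2n}\mathbf E\big[(Y_{r/2}-Y_r)(F-\mathbf E_{B_r}F)\big].$$

By (16), $\mathbf EG_{00}(z)$ is within $Cr^{-1/2}\log^3(2r)$ of $\mathbf EX_B(z)/|B\cap U|$, for all $z$ and all $n\ge r$. So it converges uniformly in $z$ as $n\to\infty$. The mean eigenvalue densities are continuous, because of the Gaussian diagonal, and hence converge uniformly to a continuous density. By (15) and the last comparison, the symmetric matrix has the same limit, so this density is $\rho$. Finally, $\rho_0>0$ by (2), since $\operatorname{Im}g$ is bounded below on bounded subsets of the upper half-plane. ∎

*Proof of Lemma 5.* Integration over $x_0$ gives $\mathbf E|\operatorname{Im}X|\le Cn^{3/2}$, and $|X|^2\le n|\operatorname{Im}X|/y$. This proves the first bound. The second follows from Lemma 10(b), (15) and the bounded density above. ∎

*Proof of Lemma 6.* Take an even $\ell\asymp n^{(b+c)/2}$ and put $F_B=\operatorname{Tr}h_n(H_B)$. By Lemma 10(b), every block of at most $\ell$ nodes satisfies
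$$\|F_B-\mathbf EF_B\|_4\le C\sqrt{\ell/n}\,\log^5n.\tag{17}$$
Let $m=n$ or $m=\lfloor n^c\rfloor$. By Lemma 10(a) and (17), the remainder and the short blocks are $o(\sqrt{m/n})$ in $L^4$ after centring. The full blocks are i.i.d. Hence, for both values of $m$,
$$\sqrt{v_{n,m}}=\sqrt{2n/\ell}\,\operatorname{sd}F_B+o(1).$$

For the symmetric matrix with $\operatorname{Var}x_0=2$, (15) gives half as many blocks, each counted twice. Its variance is therefore $2v_{n,n}+o(1)$. In both models, (17) gives Lyapunov's condition and bounded fourth moments.

By (14), $x_0$ is also a sum over the same blocks, up to a negligible error. Its covariance with the statistic tends to zero by Lemma 10(c) and (15). So, along subsequences, the centred statistic and $x_0$ converge jointly to independent Gaussian variables. Reweighting by $\sqrt2e^{-x_0^2/4}$ therefore changes neither the limit law nor the limiting variance. ∎
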